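\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[cm]{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathfrak{K}}
\newcommand{\Nc}{\mathrm{N}}
\newcommand{\Nf}{\hat{\mathrm{N}}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pb}{\bar{\pi}}
\newcommand{\ub}{\bar{u}}
\newcommand{\vb}{\bar{v}}
\newcommand{\xb}{\bar{x}}
\newcommand{\yb}{\bar{y}}
\newcommand{\zb}{\bar{z}}
\newcommand{\ut}{\tilde{u}}
\newcommand{\zt}{\tilde{z}}

\begin{document}

\begin{center}
\Large\bfseries
A short proof of the optimality conditions for identification\\
of some nonsmooth evolution systems.
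\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\begin{minipage}{15.5cm}
\small
\noindent\textbf{Abstract}:
The M-stationarity conditions of Adam, Outrata and Roub\'\i\v{c}ek for
identification problems governed by discretized quasistatic evolutions are
derived directly from the definition of the limiting normal cone. The graph of
the normal cone mapping of the whole evolution is parametrized by successive
projections. Varying one block of the parameter gives an inequality for its
normals, and this inequality excludes the abnormal case in the Fritz John
conditions. The proof needs no formula for the normal cone, no coderivative
calculus and no property of the solution map. Two examples show that the
hypotheses on the Jacobians and on the moving sets cannot be omitted.

\medskip
\noindent\textbf{Keywords}: evolution equilibrium constraints, identification,
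M-stationarity, limiting normal cone, Minty parametrization, delamination.

\medskip
\noindent\textbf{AMS Classification}: 49J53, 74M15, 90C33, 90C46.
\end{minipage}
\end{center}

\section{Introduction}

Quasistatic models of delamination, damage or plasticity couple a displacement
$u$ with an internal variable $z$ through inclusions of {\it Biot type}
\begin{equation}\label{biot}
0\in\partial_{\dot u}\mathscr{R}_1(\pi,u,z;\dot u)+\partial_u\mathscr{E}(t,\pi,u,z),
\qquad
0\in\partial_{\dot z}\mathscr{R}_2(\pi,u,z;\dot z)+\partial_z\mathscr{E}(t,\pi,u,z).
\end{equation}
Here $\mathscr{E}$ is a stored energy, $\mathscr{R}_1$ and $\mathscr{R}_2$ are
dissipation potentials, and $\pi$ is a parameter to be fitted to observations.
Once \eqref{biot} is discretized, the fitting becomes a {\it Mathematical
Program with Equilibrium Constraints} (MPEC). Its constraints form a chain of
variational inequalities in which the admissible set for $z$ depends on the
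previous value of $z$.

Adam, Outrata and Roub\'\i\v{c}ek \cite[Theorem~4.5]{AOR} showed that local
minimizers of this MPEC are {\it M-stationary}. Their multipliers are normal to
the graph of a mapping $Q$ which collects the normal cones to the moving sets at
all time instants. They estimate the coderivative of the solution map by means of
strong regularity, prove that this map is Lipschitz by the Mordukhovich
criterion, and apply a chain rule. The middle step is the laborious one. It uses
the exact formula for $\Nc_{\gph Q}$ from \cite{ACP}, with eight strata per time
instant, and a backward induction over their combinations.

Our aim is to replace all of this by one inequality, Lemma~\ref{lem-normals}.
The surrounding scheme is classical: one writes Fritz John conditions and rules
out abnormal multipliers, cf.\ \cite{YeYe,Ye,Outrata} for MPECs. We obtain the
Fritz John conditions by McShane's penalty argument \cite{McShane}, much as in
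\cite[Section~3.1]{Mehlitz}. These general results leave the constraint
qualification to be verified. For a fixed convex set and a positive definite
Jacobian, it follows from the sign condition $\ip{\xi}{\lambda}\le0$ for normals
$(\xi,\lambda)$ to a maximal monotone graph, due to Poliquin and Rockafellar
\cite[Theorem~2.1]{PR}. The mapping $Q$ is not monotone. Its graph nevertheless
has a parametrization like that of Minty \cite{Minty}, and it is {\it causal}:
later parameters do not affect earlier states. Lemma~\ref{lem-normals} is the
resulting triangular version of the Poliquin--Rockafellar condition. A different
elementary approach to M-stationarity was given by Harder \cite{Harder}. It
concerns complementarity constraints, whereas here $u$ is restricted to arbitrary
closed convex sets.

The paper is organized as follows. Section~\ref{sect-problem} states the problem
and the hypotheses, and Section~\ref{sect-notation} fixes the notation. The whole
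proof is in Section~\ref{sect-proof}. Section~\ref{sect-examples} discusses the
hypotheses on the adhesive contact problem and on two counterexamples.

\section{The discretized identification problem}\label{sect-problem}

Let $u^0\in\R^N$ and $z^0\in\R^M$ be given, and write $u=(u^1,\dots,u^K)$ and
$z=(z^1,\dots,z^K)$. The problem studied in \cite{AOR} is
\begin{equation}\label{mpec}
\left.\begin{array}{ll}
\text{Minimize}&J(\pi,u,z)\\[.3em]
\text{subject to}&0\in p^k(\pi,u^{k-1},u^k,z^{k-1})+\Nc_{\Lambda^k}(u^k),
\quad k=1,\dots,K,\\[.3em]
&0\in q^k(\pi,u^{k-1},u^k,z^{k-1},z^k)+\Nc_{\KK^k(z^{k-1})}(z^k),
\quad k=1,\dots,K,\\[.3em]
&\pi\in\Pi\subset\R^L.
\end{array}\right\}
\end{equation}
It arises from a semi-implicit discretization of \eqref{biot} with time step
$\tau$. The mappings $p^k(\pi,\ut,u,\zt)$ and $q^k(\pi,\ut,u,\zt,z)$ are then the
gradients in $u$ and in $z$ of smooth, strictly convex incremental energies, and
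$\KK^k(\zt)=(K_1+\zt)\cap K_0^{k\tau}$ with a closed convex cone $K_1$ and closed
convex sets $K_0^t$. We will use only the following:
\begin{itemize}
\item[(H1):] $p^k$ and $q^k$ are continuously differentiable, $\Lambda^k$ is
nonempty, closed and convex, and $\Pi$ is closed,
\item[(H2):] $\nabla_up^k$ and $\nabla_zq^k$ are positive definite (not
necessarily symmetric) at the point under consideration, and
\item[(H3):] either $\KK^k(\zt)=\R^M$, or
$\KK^k(\zt)=\{z\in\R^M\,|\ 0\le z\le\zt\}$ and $z^0\ge0$.
\end{itemize}

\begin{remark}[Comparison with the hypotheses of \cite{AOR}]
All three hypotheses are in force in \cite{AOR}, although Theorem~4.5 there
quotes only the standing assumptions (A1)--(A4) on strict convexity, convexity,
smoothness and closedness. Hypothesis (H1) is part of the setting. Hypothesis
(H2) is recorded there, right after (A4), as a consequence of (A1)--(A3), and it
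is used in the proof. Hypothesis (H3) is the restriction (13) under which
Corollary~4.4, and hence the theorem, is proved; $z^0\ge0$ is necessary for
feasibility. If the statement is read without (H2) or without (H3), it is false,
see Examples~\ref{ex-strict} and~\ref{ex-moving}. On the other hand, (H3) can be
weakened, see Remark~\ref{rem-general}.
\end{remark}

\section{Notation and elementary facts on normal cones}\label{sect-notation}

All norms are Euclidean. A vector $\zeta$ is a {\it Fr\'echet normal} to a set
$A$ at $y\in A$, written $\zeta\in\Nf_A(y)$, if
$$
\ip{\zeta}{y'-y}\le o(|y'-y|)\qquad\text{as }y'\to y,\ y'\in A.
$$
Equivalently, $\zeta$ is polar to the Bouligand tangent cone
\cite[Proposition~6.5]{RW}. The {\it limiting normal cone} $\Nc_A(y)$ consists of
all limits of vectors $\zeta_n\in\Nf_A(y_n)$ with $A\ni y_n\to y$. For convex
sets, both are the normal cone of convex analysis, which is empty at points
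outside the set. We need three facts. The first two are immediate from the
definitions, and the third is the usual description of the projection.
\begin{itemize}
\item[(F1):] If $y$ is a local minimizer on $A$ of a differentiable function $f$,
then $-\nabla f(y)\in\Nf_A(y)$.
\item[(F2):] The components of a Fr\'echet (limiting) normal to a Cartesian
product are Fr\'echet (limiting) normals to the factors.
\item[(F3):] The projection $\Proj_C$ onto a nonempty closed convex set $C$ is
nonexpansive. For any $\rho>0$, one has $v\in\Nc_C(y)$ if and only if
$y=\Proj_C(y+\rho v)$.
\end{itemize}

As in \cite{AOR}, put
$$
Q(z):=\Nc_{\KK^1(z^0)}(z^1)\times\dots\times\Nc_{\KK^K(z^{K-1})}(z^K).
$$
We list the unknowns in the order in which the scheme computes them,
$$
x=(x^1,\dots,x^{2K}):=(u^1,z^1,\dots,u^K,z^K),\qquad
F=(F^1,\dots,F^{2K}):=(p^1,q^1,\dots,p^K,q^K),
$$
and define
$$
G:=\big\{(x,v)\,\big|\ v^{2k-1}\in\Nc_{\Lambda^k}(u^k),\ \
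v^{2k}\in\Nc_{\KK^k(z^{k-1})}(z^k),\ \ k=1,\dots,K\big\}.
$$
Up to the order of the coordinates, $G$ is the product
$\gph\Nc_{\Lambda^1}\times\dots\times\gph\Nc_{\Lambda^K}\times\gph Q$.
Problem \eqref{mpec} now reads
\begin{equation}\label{compact}
\text{Minimize}\ \ J(\pi,x)\quad\text{subject to}\ \ F(\pi,x)+v=0,\ \
\pi\in\Pi,\ \ (x,v)\in G.
\end{equation}
Since $F^i$ depends only on $\pi,x^1,\dots,x^i$, the matrix $\nabla_xF$ is block
lower triangular. Hypothesis (H2) says that its diagonal blocks
$A_i:=\nabla_{x^i}F^i$ are positive definite.

\section{An inequality for the normals to $G$ and first-order necessary
optimality conditions for \eqref{mpec}}\label{sect-proof}

The first lemma contains all that we need to know about the constraint sets.

\begin{lemma}\label{lem-normals}
Assume (H1) and (H3). Then $G$ is closed, and every limiting normal
$(\xi,\lambda)$ to $G$ satisfies
\begin{equation}\label{key}
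|\lambda^i|\le\sum_{l=i}^{2K}|\lambda^l-\rho\,\xi^l|
\qquad\text{for all }\rho>0\text{ and }i=1,\dots,2K.
\end{equation}
\end{lemma}

\begin{proof}
For $w=(w^1,\dots,w^{2K})$ define $X(w)=(X^1,\dots,X^{2K})$ recursively,
starting from $X^0:=z^0$, by
$$
X^{2k-1}:=\Proj_{\Lambda^k}(w^{2k-1}),\qquad
X^{2k}:=\Proj_{\KK^k(X^{2k-2})}(w^{2k}).
$$
In the two cases of (H3), the second formula reads $X^{2k}=w^{2k}$ or,
componentwise, $X^{2k}=\min\{X^{2k-2},\max\{w^{2k},0\}\}\ge0$. Each step is thus
well defined and nonexpansive in each of its arguments. Hence $X$ is continuous
and, if $w'$ differs from $w$ only in the block $i$, then
\begin{equation}\label{causal}
X^l(w')=X^l(w)\ \text{ for }l<i,\qquad
|X^l(w')-X^l(w)|\le|w'-w|\ \text{ for }l\ge i.
\end{equation}
Fix $\rho>0$. Applying (F3) block by block, we get
\begin{equation}\label{minty}
(x,v)\in G\quad\Longleftrightarrow\quad x=X(x+\rho v).
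\end{equation}
In particular, $G$ is closed.

Inequality \eqref{key} is preserved under limits, so we may assume that
$(\xi,\lambda)\in\Nf_G(x,v)$. For $t>0$, let $w_t$ be the vector $w:=x+\rho v$
with $t\lambda^i$ added to its block $i$. Put $x_t:=X(w_t)$ and
$v_t:=(w_t-x_t)/\rho$. By \eqref{minty} and \eqref{causal}, the point $(x_t,v_t)$
lies in $G$ at distance $O(t)$ from $(x,v)$. The definition of a Fr\'echet normal
and \eqref{causal} give
\begin{align*}
o(t)\ \ge\ \rho\ip{\xi}{x_t-x}+\rho\ip{\lambda}{v_t-v}
&=t|\lambda^i|^2-\ip{\lambda-\rho\,\xi}{x_t-x}\\
&\ge t|\lambda^i|\Big(|\lambda^i|-\sum_{l=i}^{2K}|\lambda^l-\rho\,\xi^l|\Big).
\end{align*}
If $\lambda^i\ne0$, we divide by $t|\lambda^i|$ and let $t\searrow0$. Otherwise
\eqref{key} is trivial.
\end{proof}

The second lemma is the standard Fritz John rule. We include its penalty proof,
cf.\ \cite{McShane,Mehlitz}, to keep the argument self-contained.

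\begin{lemma}\label{lem-FJ}
Assume (H1) and let $G$ be closed. Let $\yb=(\pb,\xb,\vb)$ be a local minimizer
of \eqref{compact} and let $J$ be continuously differentiable at $(\pb,\xb)$.
Then there are $\sigma\ge0$ and $(\xi,\lambda)\in\Nc_G(\xb,\vb)$ such that
$\sigma+|\lambda|=1$ and, with the derivatives taken at $(\pb,\xb)$,
\begin{equation}\label{FJ}
0\in\sigma\nabla_\pi J-(\nabla_\pi F)^\top\lambda+\Nc_\Pi(\pb),\qquad
-\sigma\nabla_xJ=\xi-(\nabla_xF)^\top\lambda.
\end{equation}
\end{lemma}

\begin{proof}
Take a closed ball $B$ centered at $\yb$ on which $J$ is differentiable and $\yb$
is optimal. Let $y_n=(\pi_n,x_n,v_n)$ minimize
$$
J(\pi,x)+|y-\yb|^2+\frac n2\,|F(\pi,x)+v|^2
$$
over $y=(\pi,x,v)$ in the compact set $(\Pi\times G)\cap B$. The minimal value
is at most $J(\pb,\xb)$. Hence every accumulation point $y$ of $\{y_n\}$ is
feasible for \eqref{compact} and satisfies $J(\pi,x)+|y-\yb|^2\le J(\pb,\xb)$,
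which forces $y=\yb$. Thus $y_n\to\yb$, and $y_n$ is interior to $B$ for large
$n$. With $\lambda_n:=-n(F(\pi_n,x_n)+v_n)$, fact (F1) then yields
$$
\big(\nabla F(\pi_n,x_n)^\top\lambda_n-\nabla J(\pi_n,x_n),\ \lambda_n\big)
-2(y_n-\yb)\in\Nf_{\Pi\times G}(y_n).
$$
Divide by $1+|\lambda_n|$ and pass to a subsequence along which
$(1,\lambda_n)/(1+|\lambda_n|)\to(\sigma,\lambda)$. In the limit,
$(\nabla F^\top\lambda-\sigma\nabla J,\lambda)\in\Nc_{\Pi\times G}(\yb)$, and
(F2) gives the assertion.
\end{proof}

We can now prove \cite[Theorem~4.5]{AOR}. In its statement, all functions and
derivatives are evaluated along $(\pb,\ub,\zb)$, and $q:=(q^1,\dots,q^K)$.

\begin{thm}[M-stationarity]\label{thm-main}
Let $(\pb,\ub,\zb)$ be a local minimizer of \eqref{mpec} at which $J$ is
continuously differentiable, and assume (H1)--(H3). Then there are multipliers
\begin{equation}\label{multipliers}
(\alpha^k,\beta^k)\in\Nc_{\gph\Nc_{\Lambda^k}}(\ub^k,-p^k),\ \ k=1,\dots,K,
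\qquad(\gamma,\delta)\in\Nc_{\gph Q}(\zb,-q)
\end{equation}
such that
\begin{equation}\label{optimality}
0\in\nabla_\pi J-\sum_{k=1}^K(\nabla_\pi p^k)^\top\beta^k
-\sum_{k=1}^K(\nabla_\pi q^k)^\top\delta^k+\Nc_\Pi(\pb)
\end{equation}
and, for $k=1,\dots,K$ and with $\beta^{K+1}=0$ and $\delta^{K+1}=0$,
\begin{subequations}\label{adjoint}
\begin{align}
-\nabla_{u^k}J&=\alpha^k-(\nabla_up^k)^\top\beta^k-(\nabla_uq^k)^\top\delta^k
-(\nabla_{\ut}p^{k+1})^\top\beta^{k+1}-(\nabla_{\ut}q^{k+1})^\top\delta^{k+1},
\label{adjoint-u}\\
-\nabla_{z^k}J&=\gamma^k-(\nabla_zq^k)^\top\delta^k
-(\nabla_{\zt}p^{k+1})^\top\beta^{k+1}-(\nabla_{\zt}q^{k+1})^\top\delta^{k+1}.
\label{adjoint-z}
\end{align}
\end{subequations}
\end{thm}

\begin{proof}
The set $G$ is closed by Lemma~\ref{lem-normals}, so Lemma~\ref{lem-FJ} applies
with $\vb=-F(\pb,\xb)$. Suppose that $\sigma=0$. Then $\lambda\ne0$ and
$\xi=(\nabla_xF)^\top\lambda$. Let $i$ be the last index with $\lambda^i\ne0$.
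Since $\nabla_xF$ is block lower triangular, $\xi^l=0$ for $l>i$ and
$\xi^i=A_i^\top\lambda^i$. Only one term remains in \eqref{key}, and therefore
$$
|\lambda^i|^2\le|\lambda^i-\rho A_i^\top\lambda^i|^2
=|\lambda^i|^2-2\rho\ip{A_i\lambda^i}{\lambda^i}+\rho^2|A_i^\top\lambda^i|^2
\qquad\text{for all }\rho>0.
$$
For small $\rho$ this contradicts (H2). Hence $\sigma>0$, and we may set
$$
(\alpha^1,\gamma^1,\dots,\alpha^K,\gamma^K):=\xi/\sigma,\qquad
(\beta^1,\delta^1,\dots,\beta^K,\delta^K):=\lambda/\sigma.
$$
Now \eqref{multipliers} follows from (F2), while \eqref{optimality} and
\eqref{adjoint} are the relations \eqref{FJ} written out in blocks.
\end{proof}

\begin{remark}[More general moving sets]\label{rem-general}
Put $D^0:=\{z^0\}$ and $D^k:=\bigcup_{\zt\in D^{k-1}}\KK^k(\zt)$. Instead of
(H3), assume that $\KK^k(\zt)$ is nonempty, closed and convex for
$\zt\in D^{k-1}$ and that, for some $c\ge1$,
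$$
|\Proj_{\KK^k(\zt)}(y)-\Proj_{\KK^k(\zt')}(y)|\le c\,|\zt-\zt'|
\qquad\text{for all }y\in\R^M,\ \ \zt,\zt'\in D^{k-1}.
$$
The only change is a factor $c^K$ in the terms with $l>i$ on the right-hand sides
of \eqref{causal} and \eqref{key}. These terms vanish where \eqref{key} is
applied, so Theorem~\ref{thm-main} remains valid. This covers
$\KK^k(\zt)=K_1+\zt$ for any closed convex cone $K_1$, e.g.\ the Lorentz cone,
because the projection is then $\zt+\Proj_{K_1}(y-\zt)$.
\end{remark}

\begin{remark}[Lipschitz continuity of the solution map]
We did not need \cite[Corollary~4.4]{AOR}, which states that the state is a
Lipschitz function of $\pi$ near $\pb$. It follows from the same projections by
the contraction argument of Dafermos \cite{Dafermos}. Suppose that
$x^1,\dots,x^{i-1}$ are already known to be Lipschitz in $\pi$. By (F3), the
inclusion for $x^i$ is the fixed-point equation
$$
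y=\Proj_{C(\pi)}\big(y-\rho F^i(\pi,x^1(\pi),\dots,x^{i-1}(\pi),y)\big),
$$
where $C(\pi)$ is $\Lambda^k$ or $\KK^k(z^{k-1}(\pi))$. By (H2), we can choose
$\rho>0$ with $\|I-\rho A_i\|<1$. Near $(\pb,\xb^i)$ the right-hand side is then
Lipschitz in $\pi$ and a uniform contraction in $y$. For $\pi$ close to $\pb$ it
maps a small closed ball around $\xb^i$ into itself, so it has a fixed point
there which is Lipschitz in $\pi$. The strict convexity assumed in \cite{AOR}
excludes other solutions.
\end{remark}

\section{Adhesive contact problem and the role of the hypotheses}
\label{sect-examples}

In the discretized delamination problem of \cite[Section~5]{AOR}, the moving sets
are the boxes from (H3), and
$$
p^k=\big(A_\alpha+\tilde A(\pi,z^{k-1})\big)u^k+A_\beta w_{\rm D}^k,\qquad
q^k=Bz^k+b(\pi,u^k).
$$
Here (H2) is the positive definiteness of the stiffness matrices
$A_\alpha+\tilde A$ and $B$, which is also the condition to which the hypotheses
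are reduced there. The next two examples play no part in the proof. They satisfy
(A1)--(A4) of \cite{AOR} literally, and they show that neither (H2) nor (H3) can
simply be dropped. In both, $\tau=1$, $L=N=1$, $\Lambda^k=\R$, and the smooth
parts of the dissipation potentials vanish.

\begin{example}[Strict convexity does not replace (H2)]\label{ex-strict}
Let $K=M=1$, $\KK^1=\R$, $\Pi=[0,\infty)$ and $J=u$, and take the energy
$\frac14u^4-\pi u+\frac12z^2$. The state equations are $u^3=\pi$ and $z=0$, so
the origin is the minimizer. There $\nabla_up^1=\nabla_uq^1=0$, and
\eqref{multipliers} gives $\alpha^1=0$. Equation \eqref{adjoint-u} becomes
$-1=0$.
\end{example}

\begin{example}[Convexity of the moving sets does not replace (H3)]
\label{ex-moving}
Let $K=M=2$, $\Pi=\R$ and $z^0=(0,1)$, and write $z^k=(a_k,b_k)$. Take
$J=-a_1-a_2$, the energy $\frac12|u|^2+\frac12|z-(t-1,t-2)|^2$, and
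$$
K_1=\R\times\R_-,\qquad K_0^1=\{(a,b)\,|\ b\ge a^2\},\qquad
K_0^2=\{(a,b)\,|\ b\ge a^4\}.
$$
Then $q^1=z^1-(0,-1)$ and $q^2=z^2-(1,0)$, so (H1) and (H2) hold. For every $\pi$
the unique state is $\ub=0$, $\zb=0$, and so every $\pi$ is optimal.

Consider $(z,v)\in\gph Q$ near $(\zb,-q)$, so that $v^1$ is near $(0,-1)$ and
$v^2$ is near $(1,0)$. As $v^1\ne0$, the point $z^1$ lies on the parabola:
$$
z^1=(\pm s^2,s^4),\qquad v^1=m\,(\pm2s^2,-1),\qquad
\text{with $s\ge0$ small and $m$ near $1$}.
$$
On $\KK^2(z^1)=\{(a,b)\,|\ a^4\le b\le s^4\}$ we have $a\le s$ and
$0\le s^4-b\le4s^3(s-a)$. Hence, for every $v^2$ near $(1,0)$, the unique
maximizer of $\ip{v^2}{\cdot}$ on this set is $z^2=(s,s^4)$. Locally, $\gph Q$
therefore consists exactly of these points, parametrized by $s$, $m$, $v^2$ and
the sign. At each of them $v^2$ can be varied freely, and increasing $s$ gives a
tangent vector which tends to the unit vector of the coordinate $a_2$ as $s\to0$.
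Consequently, every $(\gamma,\delta)\in\Nc_{\gph Q}(\zb,-q)$ has $\delta^2=0$,
and the first component of $\gamma^2$ is nonpositive. But \eqref{adjoint-z} with
$k=2$ requires $\gamma^2-\delta^2=(1,0)$.
\end{example}

\section*{Concluding remarks}

The set $\gph Q$ was never split into single time instants. This is why the
multipliers in \eqref{multipliers} lie in its exact limiting normal cone, as in
\cite{AOR}, and not merely in an upper estimate of it. The formula of \cite{ACP}
remains the tool for evaluating this cone in computations. The validity of the
optimality conditions rests on less: each step of the scheme is a variational
inequality with a positive definite Jacobian, and it influences only the later
steps, in a Lipschitz way.

\end{document}
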